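\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\va}{\mathbf a}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\mW}{\mathbf W}
\newcommand{\op}{\mathrm{op}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
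\newtheorem{assumption}{Assumption}

\title{Separating deep random networks from shallow ones\\ via a power series expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that depth separation is a typical property of fully connected networks. Our target is a network with $d$ Gaussian inputs, at least two hidden layers, any width $m\geq d$ and independent Gaussian weights. We ask how many neurons a single hidden layer, with unrestricted weights and activations, needs in order to approximate it. First, for every non-affine Lipschitz activation we bound the error attainable with $d^A$ neurons from above and below by tails of the power series of the network's kernel. In particular, no polynomial width makes the error vanish, and for centered activations the exponent $A$ required for constant error grows exponentially with depth. Second, for ReLU we show that error $\varepsilon$ requires exactly $\exp(\Theta(\varepsilon^{-4/3}\log(d\varepsilon^{4/3})))$ neurons, for all small $\varepsilon$ down to order $d^{-3/4}$. Hence most ReLU networks with two hidden layers of width $d$ need $e^{\Omega(d)}$ shallow neurons at inverse polynomial accuracy.
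\end{abstract}

\section{Introduction}
One hidden layer suffices to approximate any reasonable function, yet the networks used in practice are deep. A standard explanation is that depth saves neurons: some functions computed by small networks with two hidden layers can only be approximated by shallow networks, meaning those with one hidden layer, of width exponential in the input dimension $d$ \citep{eldan,daniely17}.

The functions in these theorems are designed for the proof, and often so is the input distribution. Whether a \emph{typical} deep network is hard for shallow ones is a separate question. It was raised for convolutional architectures by \citet{cohen16a} and \citet{cohen16b}. For fully connected ReLU networks with random weights, much of the evidence suggests that depth adds little. Such networks have few linear regions along a line \citep{hanin}, their kernels have the same eigenvalue decay at every depth \citep{bietti}, and at constant depth they are close to polynomials of low degree \citep{dsv}. The last fact yields shallow approximations of width $d^{\mathrm{poly}(1/\varepsilon)}$. To our knowledge it has remained open whether width $\mathrm{poly}(d,1/\varepsilon)$ suffices for a random target of polynomial size. A counting argument cannot exclude this, because the target has only polynomially many parameters.

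We show that it does not suffice, and for ReLU we find the correct rate. Our method comes from the work of \citet{murray} on the Neural Tangent Kernel. They expand a deep kernel in a power series built from Hermite coefficients, split the series into a head and a tail, and use it to bound eigenvalues and the effective rank from above. We apply the same steps to a single sampled network, viewed as a kernel between two independent halves of its input. There the tail turns out to have very \emph{large} effective rank, whereas a shallow network that approximates the target is essentially of low rank.

\subsection{Contributions}
In Theorem~\ref{thm:tail} we show that the tail of a suitable Hermite expansion of a random layer, taken from degree $j$ onwards, has operator norm $d^{-\Omega(j)}$. The bound holds at finite width and has no additive error of order $1/m$. It has the following consequences.
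\begin{itemize}[leftmargin=*]
\item In Theorem~\ref{thm:general} we bound the error of the best shallow network of width $d^A$ on both sides in terms of power series coefficients. The lower bound is positive for every $A$ and every non-affine Lipschitz activation.
\item In Corollary~\ref{cor:depth} we show, for centered activations and depth $L$, that the exponent $A$ needed for constant error is $(\EE[\phi'(Z)^2]+o(1))^L$.
\item In Theorem~\ref{thm:relu} we determine, up to constant factors, the logarithm of the width needed to approximate a random ReLU network to error $\varepsilon$.
\end{itemize}
All lower bounds are for standard Gaussian inputs. They place no bound on the weights of the shallow network and let each of its neurons have its own activation function.

\subsection{Related work}
\textbf{Depth separation:} \citet{eldan} separated one from two hidden layers without weight restrictions, using a radial target and a specially constructed heavy-tailed distribution; \citet{venturi} extended the method beyond radial targets. \citet{daniely17} treated functions of an inner product on a product of spheres, assuming exponentially bounded weights. Weight bounds are also assumed by \citet{nichani}, for a function of a quadratic form, and by \citet{srv}, for a Lipschitz target at constant accuracy. \citet{ses} showed that Lipschitz radial functions admit width polynomial in $d$ or in $1/\varepsilon$ but not in both, and \citet{telgarsky} separated very different depths. These lower bounds concern particular targets. Several hold at constant relative error, which for random networks of fixed depth is impossible.

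\textbf{Typical networks:} \citet{cohen16a} proved that almost every deep convolutional arithmetic circuit needs an exponentially large shallow one, and \citet{cohen16b} showed that this fails on a set of positive measure for convolutional ReLU networks. These results give no quantitative approximation error. Like these authors we bound the rank of a matricization, an idea which in circuit complexity goes back at least to \citet{nisan}. \citet{poole} argued in the infinite width limit that curvature can grow exponentially with depth. \citet{das} proved statistical query lower bounds for learning deep random sign networks. Our upper bounds follow the familiar route through low-degree approximation \citep{hsu,dsv}; the lower bounds are the main contribution.

\textbf{Hermite expansion:} the power series of the kernel of a random network is due to \citet{dfs}, and \citet{liang} interpreted it as the law of a branching process. The layerwise recurrence for its coefficients, the head and tail decomposition and the use of effective rank are taken from \citet{murray}, who do not consider approximation by shallow networks.

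\section{Preliminaries}
Vectors and matrices are set in bold. We write $|\va|$ for the Euclidean norm of a vector or tensor, $\hat\va=\va/|\va|$, and $\gamma_d$ for the standard Gaussian measure on $\RR^d$. For functions, $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ refer to $L^2$ of the Gaussian measure on their domain. Throughout, $Z\sim\gamma_1$, and $\Bin(p,\theta)$ is a binomial variable with $p$ trials. A function $\Psi(\vy,\vz)$ in $L^2(\gamma_d\otimes\gamma_d)$ is identified with the integral operator it defines, whose operator norm is $\norm{\Psi}_\op$ and whose Hilbert--Schmidt norm is $\norm{\Psi}$. The effective rank of $\Psi\Psi^*$, its trace over its top eigenvalue, is thus $\norm{\Psi}^2/\norm{\Psi}_\op^2$.

\subsection{Hermite Expansion}
Let $(h_p)_{p\geq0}$ be the orthonormal Hermite polynomials for $\gamma_1$, and let $\mu_p=\ip{\phi,h_p}$ be the coefficients of the activation $\phi$. The products $H_\beta(\vx)=\prod_i h_{\beta_i}(x_i)$ form an orthonormal basis of $L^2(\gamma_d)$. For $F\in L^2(\gamma_d)$, we denote by $F_p$ its projection onto the $H_\beta$ with $\sum_i\beta_i=p$, and set $F_{<k}=\sum_{p<k}F_p$; the notations $F_{\leq k}$ and $F_{>k}$ are analogous. The Gaussian inequalities we use are listed in Appendix~\ref{app:gauss}.

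\subsection{Network Parametrization}
The target network has $L$ hidden layers of width $m$:
\begin{equation}\label{eq:net}
\vu^{(0)}(\vx)=\frac{\vx}{\sqrt d},\qquad
\vu^{(l)}(\vx)=\frac{1}{\sqrt m}\,\phi\big(\mW^{(l)}\vu^{(l-1)}(\vx)\big),\qquad
f(\vx)=\ip{\vv,\vu^{(L)}(\vx)}.
\end{equation}
\begin{assumption}\label{ass}
Random target network.
\begin{enumerate}[leftmargin=*]
\item The entries of $\mW^{(1)},\dots,\mW^{(L)}$ and $\vv$ are independent standard Gaussians.
\item The activation $\phi$ is Lipschitz, is not affine, and satisfies $\EE[\phi(Z)^2]=1$.
\item The depth satisfies $L\geq2$ and the width satisfies $m\geq d$.
\end{enumerate}
\end{assumption}
The choice $\phi(t)=\sqrt2\max(t,0)$ gives a ReLU network with the usual variance-preserving initialization. Limits are taken as $d\to\infty$ with $\phi$ and $L$ fixed, along an arbitrary sequence of widths $m\geq d$. They are therefore uniform in $m$.

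The error of shallow approximation with $N\geq 1$ neurons is
\[
\cE_N(f)=\inf\Big\{\Big\lVert f-\sum_{i=1}^N g_i(\ip{\vw_i,\cdot})\Big\rVert \;:\; |\vw_i|=1,\ g_i\in L^2(\gamma_1)\Big\}.
\]
This class contains every shallow network with polynomially bounded activations, whatever its weights and biases. We write $\cE_N^{\relu}(f)\geq\cE_N(f)$ for the error when only shallow ReLU networks of width at most $N$, with hidden and output biases, are allowed.

\section{Expressing a random network as a power series}\label{sec:series}
Let $R(\rho)=\sum_p\mu_p^2\rho^p$ and let $R_l(\rho)=\sum_p\alpha_{p,l}\rho^p$ be its $l$-fold composition. The coefficients are nonnegative and sum to one. Up to a shift of the layer index they are those of \citet[Theorem 3.1]{murray}:
\[
\alpha_{p,1}=\mu_p^2,\qquad
\alpha_{p,l}=\sum_{k\geq0}\mu_k^2\sum_{j_1+\dots+j_k=p}\ \prod_{i=1}^k\alpha_{j_i,l-1}.
\]
A Lipschitz function that is not affine is not a polynomial, so for each $l$ infinitely many $\alpha_{p,l}$ are positive. The following standard fact ties these coefficients to the sampled function. Proofs for this section are in Appendix~\ref{app:series}.

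\begin{lemma}\label{lem:weights}
Under Assumption~\ref{ass}, $\EE\norm{f}^2\to1$ and $\EE\norm{f_p}^2\to\alpha_{p,L}$ for every $p$.
\end{lemma}

High degree alone does not make a function hard, since a single ReLU neuron has components of arbitrarily high degree. We need a finer expansion. Write the input as $\vx=(\vy+\vz)/\sqrt2$ with $\vy,\vz\sim\gamma_d$ independent, and regard every function of $\vx$ as a function of $(\vy,\vz)$. This preserves $L^2$ norms. For a feature map $\vu\colon\RR^d\to\RR^m$, define its \emph{interaction part}
\[
\vr(\vy,\vz)=\vu-\EE_\vy\vu-\EE_\vz\vu+\EE_{\vy,\vz}\vu .
\]
The interaction part of the input layer is zero. That of a hidden layer is not, and its size can be read from the power series.

\begin{lemma}\label{lem:inter}
Under Assumption~\ref{ass}, let $1\leq l\leq L$ and let $\vr^{(l)}$ be the interaction part of $\vu^{(l)}$. In probability over the weights and $(\vy,\vz)$, we have $|\vu^{(l)}|\to1$, and both $|\vr^{(l)}|^2$ and $\ip{\hat\vu^{(l)},\hat\vr^{(l)}}^2$ converge to
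\[
\theta_l=R_l(1)-2R_l(1/2)+R_l(0)=\sum_{p\geq2}\alpha_{p,l}(1-2^{1-p})>0 .
\]
\end{lemma}

Now let a standard Gaussian matrix $\mW\in\RR^{m\times m}$ act on the features. For a unit vector $\ve$, the vector $\mW\ve$ is independent of the restriction of $\mW$ to $\ve^\perp$. Any square integrable function of $\mW$ can therefore be expanded by Hermite degree in $\mW\ve$, with that restriction held fixed. We expand in the direction $\ve=\hat\vr(\vy,\vz)$, which changes with the input.

\begin{theorem}\label{thm:tail}
Let $\vu\colon\RR^d\to\RR^m$ be a fixed $\Lambda$-Lipschitz map with interaction part $\vr$, and let $\theta\in(0,1]$. Let $\cG$ be a measurable set of pairs $(\vy,\vz)$ on which $\vu\neq0$, $|\vr|^2\geq\theta$ and $\ip{\hat\vu,\hat\vr}^2\geq\theta$. Let $F$ be a polynomial on $\RR^m$ of degree at most $K$, and let $1\leq j\leq K$. On $\cG$, put $\Phi(\vy,\vz)=F(\mW\hat\vu)$ and let $\Psi(\vy,\vz)$ be the sum of its components of degree at least $j$ in $\mW\hat\vr$. Off $\cG$, put $\Phi=\Psi=0$. Then
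\begin{enumerate}[leftmargin=*]
\item at every point of $\cG$,
\[
\norm{F}^2-\EE_\mW[\Psi^2]=\EE_\mW[(\Phi-\Psi)^2]\leq\sum_{p}\norm{F_p}^2\,\PP(\Bin(p,\theta)<j);
\]
\item for an absolute constant $C$,
\[
\EE_\mW\norm{\Psi}_\op^4\leq C^K\big(j\Lambda^2/\theta\big)^{j/2}\norm{F}^4 .
\]
\end{enumerate}
\end{theorem}

For the layers of \eqref{eq:net} we have $\Lambda^2=O(1/d)$ with high probability. The first item says that the tail $\Psi$ keeps most of the mass of $F$ in degrees well above $j/\theta$. The second says that, for fixed $K$, this mass is spread over at least on the order of $d^{j/4}$ singular values. Neither bound depends on $m$.

\section{Analyzing shallow approximation via the power series}\label{sec:approx}
The next lemma converts a function of large effective rank that correlates with $f$ into a lower bound. Proofs for this section are in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:rank}
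For every Lipschitz $f$, every $\Psi\in L^2(\gamma_d\otimes\gamma_d)$ and all integers $N,D\geq1$,
\[
\ip{f,\Psi}\leq\Big(\cE_N(f)+\frac{\norm{\nabla f}}{\sqrt D}\Big)\norm{\Psi}+\sqrt{ND}\,\norm{f}\,\norm{\Psi}_\op .
\]
\end{lemma}
The weights of the shallow network do not appear. Truncating a neuron below degree $D$ leaves a kernel of rank at most $D$, however large its weights, and the cost of the truncation depends only on the target.

\subsection{Analysis of general activations and the role of depth}
We first apply Theorem~\ref{thm:tail} to the second weight matrix, with $F$ a truncation of the remainder of the network.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, fix $A,\eta>0$ and let $N=\lceil d^A\rceil$. With probability tending to one,
\[
\sum_{p}\alpha_{p,L-1}\,\PP(\Bin(p,\theta_1)>4A)-\eta
\;\leq\;\cE_N(f)^2\;\leq\;\cE_N^\relu(f)^2\;\leq\;\sum_{p\geq A}\alpha_{p,L}+\eta .
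\]
\end{theorem}
Since infinitely many $\alpha_{p,L-1}$ are positive, the sum on the left is positive for every $A$.

\begin{observation}
If $\varepsilon=\varepsilon(d)\to0$, however slowly, then with probability tending to one a random network with two or more hidden layers needs $d^{\omega(1)}$ shallow neurons to reach error $\varepsilon$. This holds already for $m=d$, when the target has $O(d^2)$ parameters.
\end{observation}

When $\phi$ has Gaussian mean zero, the mass of the power series moves to exponentially high degrees as the depth increases. The two bounds then identify the growth rate of the exponent.

\begin{corollary}\label{cor:depth}
Under Assumption~\ref{ass}, suppose $\mu_0=0$ and let $\sigma=\EE[\phi'(Z)^2]$, so that $\sigma>1$. Fix $s\in(1,\sigma)$ and $\delta\in(0,1)$. For every sufficiently large fixed $L$, with probability tending to one as $d\to\infty$,
\begin{enumerate}[leftmargin=*]
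\item $\cE_N(f)^2\geq1-\delta$ for all $N\leq d^{\,s^L}$,
\item $\cE^\relu_N(f)^2\leq\delta$ for all $N\geq d^{\,2\sigma^L/\delta}$.
\end{enumerate}
\end{corollary}
Recall that $\EE\norm{f}^2\to1$. Capturing even a small fixed fraction of such a network therefore takes a width doubly exponential in its depth. For a ReLU shifted and scaled to mean zero and unit variance, $\sigma=\pi/(\pi-1)$.

\subsection{Analysis of ReLU networks at high accuracy}
For ReLU we let the accuracy depend on $d$ and apply Theorem~\ref{thm:tail} to the last hidden layer. Let $N_\varepsilon(f)$ be the least $N$ with $\cE_N(f)\leq\varepsilon$, and define $N^\relu_\varepsilon(f)$ in the same way.

\begin{theorem}\label{thm:relu}
Let $\phi(t)=\sqrt2\max(t,0)$. For each $L\geq2$ and $\delta\in(0,1)$ there are constants $0<c<1<C$ such that the following holds under Assumption~\ref{ass}. If $Cd^{-3/4}\leq\varepsilon\leq c$, then with probability at least $1-\delta$,
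\[
\big(d\varepsilon^{4/3}\big)^{c\,\varepsilon^{-4/3}}\;\leq\;N_\varepsilon(f)\;\leq\;N_\varepsilon^\relu(f)\;\leq\;\big(d\varepsilon^{4/3}\big)^{C\varepsilon^{-4/3}} .
\]
\end{theorem}
The exponent $4/3$ arises because the Hermite tail of $f$ beyond degree $k$ has norm of order $k^{-3/4}$. The upper bound simply approximates $f_{\leq k}$. The lower bound says that adapting the directions and activations to $f$ can improve only the constant in the exponent. At the smallest admissible $\varepsilon$ we obtain an exponential separation.

\begin{observation}
For large $d$, with probability at least $0.99$, a random ReLU network with two hidden layers of width $d$ is at distance $\Omega(d^{-3/4})$ from every shallow network with at most $e^{cd}$ neurons, where $c>0$ is an absolute constant.
\end{observation}

\section{Conclusion}
By expanding a random layer along the interaction part of the layer below it, we showed that the advantage of two hidden layers over one holds for most weights, and for ReLU we determined its size. The constants in the exponents of our upper and lower bounds do not match, and the depth is held fixed as the dimension grows. Natural next steps are to remove these two limitations, to treat other input distributions, and to study trained networks.

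\appendix
\section*{Appendix}
The proofs are divided into three parts.
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:background} collects Gaussian inequalities and basic estimates for random layers.
\item Appendix~\ref{app:series} proves the results of Section~\ref{sec:series}.
\item Appendix~\ref{app:approx} proves the results of Section~\ref{sec:approx}.
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line. Unless called absolute, they may depend on $\phi$, $L$ and the failure probability $\delta$, but not on $d$, $m$, $k$ or $\varepsilon$.

\section{Background material}\label{app:background}
\subsection{Gaussian inequalities}\label{app:gauss}
We use the following classical facts; see \citet{janson} for the first three and \citet{vershynin} for the last two.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item If $\vg,\tilde\vg$ are independent standard Gaussian vectors and $\vg'=\rho\vg+\sqrt{1-\rho^2}\,\tilde\vg$, then $\EE[F(\vg')\mid\vg]=\sum_p\rho^pF_p(\vg)$. Hence $\EE[F(\vg)F(\vg')]=\sum_p\rho^p\norm{F_p}^2$.
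\item $\EE|\nabla^nF|^2=\sum_p p(p-1)\cdots(p-n+1)\norm{F_p}^2$ for polynomials $F$, and for Lipschitz $F$ when $n=1$. In particular a $\Lambda$-Lipschitz function has variance at most $\Lambda^2$.
\item A polynomial $P$ of degree at most $K$ satisfies $(\EE|P|^6)^{1/6}\leq5^{K/2}(\EE|P|^2)^{1/2}$. This extends to tensor-valued $P$ by the triangle inequality in $L^3$, applied to $|P|^2=\sum_iP_i^2$.
\item A centered $\Lambda$-Lipschitz function satisfies $\PP(|F|>t)\leq2e^{-t^2/(2\Lambda^2)}$. Hence $(\EE|F|^j)^{1/j}\leq C\Lambda\sqrt j$ for $j\geq1$, with $C$ absolute.
\item A standard Gaussian matrix with $m$ rows and at most $m$ columns has operator norm above $2\sqrt m+t$ with probability at most $2e^{-t^2/2}$.
\end{enumerate}
We also use the continuity theorem for generating functions: if power series with nonnegative coefficients converge pointwise on $[0,1]$ to a power series, then their coefficients converge to its coefficients.

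\subsection{Random layers}
Let $\ell$ be the Lipschitz constant of $\phi$, and let $T(\va)=\phi(\mW\va)/\sqrt m$ be one random layer. Since $|T(\va)-T(\va')|\leq\ell|\mW(\va-\va')|/\sqrt m$, for fixed $\va,\va'$ we have
\begin{equation}\label{eq:layer}
\EE|T(\va)-T(\va')|^2\leq\ell^2|\va-\va'|^2,\qquad
\EE|T(\va)-T(\va')|^4\leq3\ell^4|\va-\va'|^4 .
\end{equation}
The same pointwise inequality gives $|\partial_i\vu^{(l)}|\leq\ell|\mW^{(l)}\partial_i\vu^{(l-1)}|/\sqrt m$ almost everywhere. It also shows that the Lipschitz constant $\Lambda_l$ of $\vu^{(l)}$ is at most $d^{-1/2}\prod_{i\leq l}(\ell\norm{\mW^{(i)}}_\op/\sqrt m)$. Using (G5) and the independence of the layers,
\begin{equation}\label{eq:lip}
\EE\norm{\nabla f}^2\leq\ell^{2L},\qquad \EE\Lambda_l^2\leq C/d,\qquad \PP\big(\Lambda_l\leq(3\ell)^l/\sqrt d\,\big)\to1 .
\end{equation}

\begin{lemma}[cf.\ \citealp{dfs}]\label{lem:mf}
Let $\va,\va'$ be random vectors independent of $\mW$ whose norms have bounded fourth moments. Suppose $(|\va|^2,|\va'|^2,\ip{\va,\va'})\to(1,1,\rho)$ in probability. Then $T(\va),T(\va')$ have the same two properties with $R(\rho)$ in place of $\rho$, and the convergence also holds in $L^1$.
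\end{lemma}
\begin{proof}
Fourth moments stay bounded by \eqref{eq:layer} and $|T(0)|=|\phi(0)|$. Given $\va,\va'$, the inner product $\ip{T(\va),T(\va')}$ is an average of $m$ independent terms, so its variance is at most $C(1+|\va|^4+|\va'|^4)/m$. Its mean is a continuous function of $(|\va|^2,|\va'|^2,\ip{\va,\va'})$, which by (G1) equals $R(\rho)$ at $(1,1,\rho)$. This gives convergence in probability, and taking $\va'=\va$ handles the norms. Boundedness in $L^2$ upgrades the convergence to $L^1$.
\end{proof}

\begin{lemma}\label{lem:conc}
For every $N\geq 1$, the variances of $\cE_N(f)$ and $\cE^\relu_N(f)$ are at most $C/d$.
\end{lemma}
\begin{proof}
Let $\cE$ be either functional. It is $1$-Lipschitz on $L^2(\gamma_d)$ and unchanged by adding a constant. By (G2), $\ip{\vv-\vv',\vu^{(L)}(\vx)}$ has variance at most $\Lambda_L^2|\vv-\vv'|^2$ over $\vx$. So $\cE(f)$ is $\Lambda_L$-Lipschitz in $\vv$, and its variance given the hidden layers is at most $\Lambda_L^2$.

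Next let $M_l=\EE[\cE(f)\mid\mW^{(1)},\dots,\mW^{(l)}]$. By \eqref{eq:layer}, $M_l$ is an $\ell^{L-l}$-Lipschitz function of $\vu^{(l)}\in L^2(\gamma_d;\RR^m)$. In turn $\vu^{(l)}$ is a Lipschitz function of $\mW^{(l)}$, in Frobenius norm, with constant $\ell\norm{\vu^{(l-1)}}/\sqrt m$. By (G2), $\EE(M_l-M_{l-1})^2\leq C/m$. Summing the variances of the martingale increments and using \eqref{eq:lip} completes the proof.
\end{proof}

\section{Expressing a random network as a power series}\label{app:series}
\subsection{Hermite weights and the interaction part}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\vx,\vx'$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. By (G1) and $L$ applications of Lemma~\ref{lem:mf},
\[
\sum_p\rho^p\,\EE\norm{f_p}^2=\EE\ip{\vu^{(L)}(\vx),\vu^{(L)}(\vx')}\to R_L(\rho).
\]
The case $\rho=1$ is the first claim, and the continuity theorem gives the second.
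\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inter}]
Drop the layer index. With independent copies $\vy',\vz'$ we have $\vr=\EE_{\vy',\vz'}\mathbf s'$, where
\[
\mathbf s'=\vu(\vy,\vz)-\vu(\vy',\vz)-\vu(\vy,\vz')+\vu(\vy',\vz').
\]
Define $\mathbf s''$ likewise from further copies $\vy'',\vz''$. By Lemma~\ref{lem:mf}, the inner product of two of these feature vectors tends in $L^1$ to $R_l(1)$, $R_l(1/2)$ or $R_l(0)$, according to whether they share two, one or no arguments. Hence $\ip{\vu(\vy,\vz),\mathbf s''}\to\theta_l$, while the inner product of $\mathbf s''$ with each of the other three terms of $\mathbf s'$ tends to zero. Averaging over the copies gives $\ip{\vu,\vr}\to\theta_l$ and $|\vr|^2\to\theta_l$ in $L^1$. As $|\vu|^2\to1$, the squared cosine tends to $\theta_l^2/\theta_l=\theta_l$.
\end{proof}

\subsection{Bounding the operator norm of the tail}
The main estimate says that a polynomial of high degree in one direction is nearly uncorrelated with a product of polynomials that barely depend on that direction.

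\begin{lemma}\label{lem:four}
Let $\ve\in\RR^m$ be a unit vector and $1\leq j\leq K$. Let $P_1,\dots,P_4$ be polynomials in $\mW$ of degree at most $K$. Suppose $P_1$ has no component of degree less than $j$ in $\mW\ve$. Suppose also that, for $s=2,3,4$, $P_s(\mW)=P_s(\mW\Pi_s)$ for an orthogonal projection $\Pi_s$ with $|\Pi_s\ve|\leq\eta$. Then
\[
\big|\EE[P_1P_2P_3P_4]\big|\leq56^K\eta^j\prod_{s=1}^4\norm{P_s}.
\]
\end{lemma}
\begin{proof}
For $\va\in\RR^m$, let $D_\va^nP(\mW)$ be the tensor of $n$th derivatives of $\xi\mapsto P(\mW+\xi\va^T)$ at $\xi=0\in\RR^m$. For unit $\va$ this is the $n$th gradient in the variables $\mW\va$. Put $Q=P_2P_3P_4$ and let $Q^{\geq j}$ be its part of degree at least $j$ in $\mW\ve$. By orthogonality, Cauchy--Schwarz and (G2),
\[
|\EE[P_1Q]|\leq\norm{P_1}\,\norm{Q^{\geq j}}\leq\norm{P_1}\,\big(\EE|D_\ve^jQ|^2/j!\big)^{1/2}.
\]
For $s\geq2$ we have $D_\ve^nP_s=D^n_{\Pi_s\ve}P_s$, which is homogeneous of degree $n$ in $\Pi_s\ve$. Thus (G2) gives $\EE|D_\ve^nP_s|^2\leq\eta^{2n}K^n\norm{P_s}^2$. By the product rule, $D_\ve^jQ$ is a sum of $3^j$ tensors, each of norm $\prod_{s=2}^4|D_\ve^{n_s}P_s|$ for some $n_2+n_3+n_4=j$. H\"older's inequality and (G3) yield
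\[
\big(\EE|D_\ve^jQ|^2\big)^{1/2}\leq3^j\,5^{3K/2}\,\eta^jK^{j/2}\prod_{s=2}^4\norm{P_s}.
\]
Finally $K^j/j!\leq e^K$ and $3\cdot5^{3/2}e^{1/2}<56$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix a point of $\cG$, put $a=\ip{\hat\vu,\hat\vr}^2\geq\theta$, and let $\Phi^{(i)}$ be the component of $\Phi$ of degree $i$ in $\mW\hat\vr$. Obtain $\mW'$ from $\mW$ by replacing $\mW\hat\vr$ with a $t$-correlated copy. Then $\mW\hat\vu$ and $\mW'\hat\vu$ are standard Gaussian vectors with correlation $1-a+at$. Computing $\EE[F(\mW\hat\vu)F(\mW'\hat\vu)]$ in two ways with (G1),
\[
\sum_it^i\,\EE_\mW[(\Phi^{(i)})^2]=\sum_p\norm{F_p}^2(1-a+at)^p .
\]
Therefore $\EE_\mW[(\Phi^{(i)})^2]=\sum_p\norm{F_p}^2\,\PP(\Bin(p,a)=i)$. The components are orthogonal and $\PP(\Bin(p,a)<j)$ is nonincreasing in $a$, so item 1 follows.

For item 2 we use the standard fourth moment bound
\[
\norm{\Psi}_\op^4\leq\mathrm{Tr}\big((\Psi\Psi^*)^2\big)=\EE_{\vy,\vz,\vy',\vz'}\big[\Psi(\vy,\vz)\Psi(\vy,\vz')\Psi(\vy',\vz)\Psi(\vy',\vz')\big].
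\]
Each factor is a polynomial in $\mW$ of degree at most $K$ and norm at most $\norm{F}$. By (G3) we may take the expectation over $\mW$ first. The product vanishes unless all four points lie in $\cG$. Each factor depends only on the restriction of $\mW$ to the span of $\vu$ and $\vr$ at its own point. Let $\Pi_2,\Pi_3,\Pi_4$ project onto these spans at $(\vy,\vz')$, $(\vy',\vz)$ and $(\vy',\vz')$. Lemma~\ref{lem:four} with $\ve=\hat\vr(\vy,\vz)$ gives
\[
\EE_\mW\norm{\Psi}_\op^4\leq56^K\theta^{-j/2}\norm{F}^4\sum_{s=2}^4\EE|\Pi_s\vr(\vy,\vz)|^j .
\]
The projection $\Pi_2$ has rank at most two and does not depend on $\vz$. For a fixed unit vector $\va$ and fixed $\vy$, the function $\vz\mapsto\ip{\vr(\vy,\vz),\va}$ has mean zero and is $\sqrt2\Lambda$-Lipschitz. Applying (G4) to an orthonormal basis of the range of $\Pi_2$ gives $\EE|\Pi_2\vr|^j\leq(C\Lambda\sqrt j)^j$ with $C$ absolute. The projections $\Pi_3,\Pi_4$ do not depend on $\vy$, and the same argument applies with $\vy$ and $\vz$ exchanged. Since $j\leq K$, item 2 follows.
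\end{proof}

\section{Analyzing shallow approximation via the power series}\label{app:approx}
\subsection{Shallow networks, rank and polynomials}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $g=\sum_{i\leq N}g_i(\ip{\vw_i,\cdot})$. For a unit vector $\vw$, the function $h_p(\ip{\vw,\cdot})$ has pure Hermite degree $p$. Hence $g_{<D}=\sum_iq_i(\ip{\vw_i,\cdot})$ for univariate polynomials $q_i$ of degree less than $D$. Expanding $q_i((\ip{\vw_i,\vy}+\ip{\vw_i,\vz})/\sqrt2)$ in powers of $\ip{\vw_i,\vy}$ shows that the kernel $g_{<D}$ has rank at most $ND$. By (G2),
\[
\norm{f-g_{<D}}\leq\norm{(f-g)_{<D}}+\norm{f-f_{<D}}\leq\norm{f-g}+\norm{\nabla f}/\sqrt D .
\]
Let $B$ be the singular value decomposition of the kernel $f$, truncated after $ND$ terms. It is a best approximation of that rank, so $\norm{f-B}\leq\cE_N(f)+\norm{\nabla f}/\sqrt D$. Its singular values sum to at most $\sqrt{ND}\norm{f}$, so $\ip{B,\Psi}\leq\sqrt{ND}\norm{f}\norm{\Psi}_\op$. Now write $\ip{f,\Psi}=\ip{f-B,\Psi}+\ip{B,\Psi}$.
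\end{proof}

\begin{lemma}\label{lem:poly}
For an absolute constant $C$, every polynomial $q$ on $\RR^d$ of degree at most $k$ satisfies
\[
\cE_N^\relu(q)^2\leq Ck^2e^{2k}\binom{d+k}{k}\frac{\norm{q}^2}{N}.
\]
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Call the constants $\pm1$ and the signed ReLU neurons of unit $L^2$ norm \emph{atoms}. Let $\norm{q}_*$ be the least $b$ such that $q$ lies in $b$ times their closed convex hull. Maurey's lemma \citep[Lemma 1]{barron} states that such a $q$ is approximated to any squared error above $b^2/N$ by a combination of $N$ atoms. It therefore suffices to bound $\norm{q}_*$.

Write $t_+=\max(t,0)$. For $p\geq1$, Taylor's formula gives
\[
h_p(t)=h_p(0)+h_p'(0)\big(t_+-(-t)_+\big)+\int_0^\infty\big[h_p''(s)(t-s)_++h_p''(-s)(-t-s)_+\big]\,ds .
\]
Here $|h_p(0)|\leq1$, $|h_p'(0)|\leq\sqrt p$, $\norm{h_p''}\leq p$, and $\EE(Z-s)_+^2\leq Ce^{-s^2/2}(1+s)^{-3}$ for $s\geq0$. Cauchy--Schwarz in $s$ gives $\norm{h_p(\ip{\vw,\cdot})}_*\leq Cp$ for unit $\vw$.

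Let $\beta$ be a multi-index of degree $p$. Let $\va_1,\dots,\va_p$ list the $i$th coordinate vector, scaled by $\beta_i^{-1/2}$, exactly $\beta_i$ times for each $i$. For independent uniform signs $\epsilon_s$ put $\vw=\sum_s\epsilon_s\va_s$, so that $|\vw|^2\leq p$. Projecting the polarization identity $p!\prod_s\ip{\va_s,\vx}=\EE_\epsilon[\epsilon_1\cdots\epsilon_p\ip{\vw,\vx}^p]$ onto Hermite degree $p$ gives
\[
H_\beta(\vx)=\Big(\frac1{p!}\prod_i\frac{\beta_i^{\beta_i}}{\beta_i!}\Big)^{1/2}\,
\EE_\epsilon\big[\epsilon_1\cdots\epsilon_p\,|\vw|^p\,h_p(\ip{\hat\vw,\vx})\big],
\]
where terms with $\vw=0$ are zero. Since $n^n/n!\leq e^n$, we get $\norm{H_\beta}_*\leq Cpe^p$. The Hermite coefficients of $q$ have absolute sum at most $\binom{d+k}{k}^{1/2}\norm{q}$, which finishes the proof.
\end{proof}

\subsection{General activations}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:conc} it suffices to prove both bounds, with $o(1)$ in place of $\eta$, for the expected squared errors.

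\emph{Upper bound.} The polynomial $f_{<A}$ has degree at most $k$ for an integer $k<A$. Lemma~\ref{lem:poly} gives $\EE\,\cE_N^\relu(f_{<A})^2=O(d^{k-A})\to0$. By Lemma~\ref{lem:weights}, $\EE\norm{f-f_{<A}}^2\to\sum_{p\geq A}\alpha_{p,L}$. The triangle inequality gives the claim.

\emph{Lower bound.} Put $\vu=\vu^{(1)}$, $\vr=\vr^{(1)}$ and $\mW=\mW^{(2)}$. Write $f=F(\mW\vu)$, where $F\colon\RR^m\to\RR$ is determined by the later weights. Thus $\vu$, $\mW$ and $F$ are independent. Feeding two unit vectors with inner product $\rho$ into the second layer, (G1) and Lemma~\ref{lem:mf} give $\sum_p\rho^p\,\EE\norm{F_p}^2\to R_{L-1}(\rho)$. Hence
\[
\EE\norm{F}^2\to1,\qquad\EE\norm{F_p}^2\to\alpha_{p,L-1}.
\]
Fix $\theta\in(0,\theta_1)$, $j=\lfloor4A\rfloor+1$ and $K\geq j$. If $\Lambda_1\leq3\ell/\sqrt d$, let $\cG$ be the set where $\vu\neq0$, $|\vr|^2\geq\theta$ and $\ip{\hat\vu,\hat\vr}^2\geq\theta$. Otherwise let $\cG$ be empty. By \eqref{eq:lip} and Lemma~\ref{lem:inter}, the expected measure of $\cG$ tends to one.

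Conditionally on $\vu$ and $F$, let $\Psi$ be given by Theorem~\ref{thm:tail} for the polynomial $F_{\leq K}$. Then $S=\EE\norm{\Psi}^2$ is bounded, and
\begin{equation}\label{eq:S}
\liminf S\geq\sum_{p\leq K}\alpha_{p,L-1}\PP(\Bin(p,\theta)\geq j),\qquad\EE\norm{\Psi}_\op^2=O(d^{-j/4}).
\end{equation}
At each point of $\cG$, $\Psi$ is an orthogonal projection of $F(\mW\hat\vu)$ in $L^2(\mW)$: it keeps the components of total degree at most $K$ and of degree at least $j$ in $\mW\hat\vr$. So $\EE_\mW[F(\mW\hat\vu)\Psi]=\EE_\mW[\Psi^2]$. Moreover, \eqref{eq:layer} gives
\[
\EE_{\mW,F}\big(F(\mW\vu)-F(\mW\hat\vu)\big)^2\leq\ell^{2(L-1)}(|\vu|-1)^2,
\]
and the right side tends to zero in mean by Lemma~\ref{lem:mf}. Therefore $\EE\ip{f,\Psi}=S+o(1)$.

Take expectations in Lemma~\ref{lem:rank} with $D=\lceil\log d\rceil$. By Cauchy--Schwarz, \eqref{eq:lip} and \eqref{eq:S},
\[
S\leq\big(\EE\,\cE_N(f)^2\big)^{1/2}S^{1/2}+O\big(d^{A/2-j/8}\sqrt{\log d}\,\big)+o(1).
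\]
The middle term tends to zero because $j>4A$. Hence $\liminf\EE\,\cE_N(f)^2\geq\liminf S$. Now let $K\to\infty$ and $\theta\uparrow\theta_1$ in \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
By (G2), $\sigma=\sum_pp\mu_p^2=R'(1)$. Since $\mu_0=0$ and $\phi$ is not affine, $\sigma>1$ and $R(\rho)<\rho$ on $(0,1)$. In particular $R_n(\rho)\to0$ as $n\to\infty$ for each $\rho\in[0,1)$. Let $Y_l$ have law $(\alpha_{p,l})_p$, so that $\EE Y_l=\sigma^l$. Markov's inequality gives $\PP(Y_L\geq2\sigma^L/\delta)\leq\delta/2$, and item 2 follows from Theorem~\ref{thm:general}.

For item 1 choose $s<s_1<s_2<\sigma$ and $t_0\in(0,1)$ such that $1-R(1-t)\geq s_2t$ for $0\leq t\leq t_0$. Starting from $1-s_1^{-l}$, the iterates of $R$ enter $[0,1-t_0]$ within $1+l\log s_1/\log s_2$ steps. The number of steps remaining out of $l$ tends to infinity, so
\[
\EE(1-s_1^{-l})^{Y_l}=R_l(1-s_1^{-l})\to0\qquad(l\to\infty).
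\]
As $(1-t)^{1/t}\geq1/4$ for $t\leq1/2$, this forces $\PP(Y_l\leq s_1^l)\to0$. By the law of large numbers, $\PP(\Bin(Y_{L-1},\theta_1)>4s^L)\to1$ as $L\to\infty$. For any $L$ at which this probability exceeds $1-\delta/2$, apply Theorem~\ref{thm:general} with $A=s^L$ and $\eta=\delta/2$.
\end{proof}

\subsection{ReLU networks: upper bound}
From here on $\phi(t)=\sqrt2\max(t,0)$. By homogeneity, $|\vu^{(l)}(\vx)|^2$ is distributed as $|\vx|^2/d$ times $l$ independent averages of $m$ copies of $\phi(Z)^2$. It thus has mean one and variance at most $C/d$. In particular $\EE\norm{f}^2=1$.

\begin{lemma}\label{lem:relutail}
For $2\leq k\leq d$ we have $\EE\norm{f_{>k}}^2\leq Ck^{-3/2}$.
\end{lemma}
\begin{proof}
Let $t=k^{-1/2}$, $\rho=\sqrt{1-t^2}$ and $\vx_\pm=\rho\vx\pm t\tilde\vx$, where $\vx,\tilde\vx\sim\gamma_d$ are independent. Put
\[
\Delta_l=\vu^{(l)}(\vx_+)+\vu^{(l)}(\vx_-)-2\rho\,\vu^{(l)}(\vx),\qquad\text{so that }\Delta_0=0 .
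\]
For real $a_+,a_-,a$, comparing with $\phi(a_++a_-)$ gives
\[
|\phi(a_+)+\phi(a_-)-2\rho\phi(a)|\leq\sqrt2\,|a_++a_--2\rho a|+\sqrt2\,|a_+-a_-|\,\mathbf 1\{a_+a_-<0\}.
\]
Take $a_\pm=\ip{\vw,\vu_\pm}$ and $a=\ip{\vw,\vu^{(l)}(\vx)}$, where $\vu_\pm=\vu^{(l)}(\vx_\pm)$ and $\vw$ is a row of $\mW^{(l+1)}$. Then
\[
\EE|\Delta_{l+1}|^2\leq4\,\EE|\Delta_l|^2+4\,\EE J,\qquad J=\EE_\vw\big[(a_+-a_-)^2\mathbf 1\{a_+a_-<0\}\big].
\]
Always $J\leq|\vu_+-\vu_-|^2$, and $J=0$ if one of $\vu_\pm$ is zero. Otherwise let $\vartheta$ be their angle, and project $\vw$ onto a plane containing both. The event $a_+a_-<0$ has probability $\vartheta/\pi$ and is independent of the length of this projection, whose mean square is $2$. Since $\vartheta\leq\pi|\vu_+-\vu_-|/|\vu_+|$, we get $J\leq2|\vu_+-\vu_-|^3/|\vu_+|$. Therefore
\[
\EE J\leq4\,\EE|\vu_+-\vu_-|^3+\big(\EE|\vu_+-\vu_-|^4\big)^{1/2}\,\PP(|\vu_+|<1/2)^{1/2}\leq Ct^3+Ct^2d^{-1/2}\leq Ct^3,
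\]
by \eqref{eq:layer}, Chebyshev's inequality and $k\leq d$. By induction, $\EE|\Delta_L|^2\leq Ct^3$.

By (G1), the average of $\ip{\vv,\Delta_L}$ over $\tilde\vx$ is $2\sum_p(\rho^p-\rho)f_p(\vx)$. Jensen's inequality gives $4\sum_p(\rho-\rho^p)^2\,\EE\norm{f_p}^2\leq Ct^3$. For $p>k$ we have $\rho-\rho^p\geq2^{-1/2}(1-e^{-1/2})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}, upper bound]
Let $k=\lceil C_1\varepsilon^{-4/3}\rceil$ for a large constant $C_1$. If the constant $C$ in the theorem is large enough, then $k\leq d$ and $d\varepsilon^{4/3}\geq2$. By Lemma~\ref{lem:relutail} and Markov's inequality, with probability at least $1-\delta/2$ we have $\norm{f_{>k}}\leq\varepsilon/2$ and $\norm{f}^2\leq4/\delta$. Apply Lemma~\ref{lem:poly} to $f_{\leq k}$, using $\binom{d+k}{k}\leq(2ed/k)^k$ and $\varepsilon^{-2}\leq k^{3/2}$. This gives $N_\varepsilon^\relu(f)\leq(C_2d/k)^k\leq(C_2\,d\varepsilon^{4/3})^k$ for a constant $C_2$. Since $d\varepsilon^{4/3}\geq2$, the claimed bound follows.
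\end{proof}

\subsection{ReLU networks: lower bound}
We will test $f$ against a copy of itself in which the last activation is replaced by a polynomial of Fej\'er type, concentrated near the kink. This localization keeps the variance small even when $m=d$.

\begin{lemma}\label{lem:test}
For every integer $k\geq2$ there is $\chi$ in the span of $h_k,\dots,h_{3k}$ with $\norm{\chi}=1$, $\ip{\phi,\chi}\geq ck^{-3/4}$ and $\norm{\phi\chi}^2\leq C/k$, where $c,C$ are absolute.
\end{lemma}
\begin{proof}
We have $h_p(0)=0$ for odd $p$, and $h_p(0)^2=(p-1)!!/p!!=\Theta(p^{-1/2})$ for even $p\geq2$. The recurrence $th_p=\sqrt{p+1}\,h_{p+1}+\sqrt p\,h_{p-1}$ gives
\begin{equation}\label{eq:zero}
\sqrt{p+1}\,h_{p+1}(0)=-\sqrt p\,h_{p-1}(0).
\end{equation}
Integrating by parts twice and using \eqref{eq:zero}, for $p\geq2$,
\[
\mu_p=\frac{h_{p-2}(0)}{\sqrt{\pi p(p-1)}}=-\frac{h_p(0)}{\sqrt\pi\,(p-1)}.
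\]
Let $b_p=\max(0,1-|p-2k|/k)$ and $\chi_0=-\sum_pb_ph_p(0)h_p$. Then $\norm{\chi_0}^2=\Theta(k^{1/2})$ and $\ip{\phi,\chi_0}=\Theta(k^{-1/2})$, the latter being positive. By the recurrence and \eqref{eq:zero}, the $p$th Hermite coefficient of $t\chi_0(t)$ is $\sqrt p\,h_{p-1}(0)(b_{p+1}-b_{p-1})$. It vanishes unless $k\leq p\leq3k$, and its square is $O(k^{-3/2})$. Hence $\norm{\phi\chi_0}^2\leq2\,\EE[Z^2\chi_0(Z)^2]=O(k^{-1/2})$. Take $\chi=\chi_0/\norm{\chi_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}, lower bound]
Let $\theta=\theta_{L-1}/2$. We claim that there are constants $c_0\in(0,1)$ and $C_0\geq2$ such that, for every integer $k$ with $C_0\leq k\leq d/C_0$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:goal}
\cE_N(f)>c_0k^{-3/4}\qquad\text{for all }N\leq(d/k)^{\theta k/64}.
\end{equation}
The lower bound follows by taking $k=\lfloor(c_0/\varepsilon)^{4/3}\rfloor$. This $k$ lies in the required range when the constants $c$ and $1/C$ in the theorem are small, and it satisfies $c_0k^{-3/4}\geq\varepsilon$ and $d/k\geq d\varepsilon^{4/3}$. In proving the claim we may take $k$, $d$ and $d/k$ as large as we like by increasing $C_0$.

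\emph{Step 1: the test function.} Put $\vu=\vu^{(L-1)}$, $\vr=\vr^{(L-1)}$ and $\mW=\mW^{(L)}$, with rows $\vw_i$. Let $\cG$ be the set where $1/2\leq|\vu|\leq2$, $|\vr|^2\geq\theta$ and $\ip{\hat\vu,\hat\vr}^2\geq\theta$. By \eqref{eq:lip} and Lemma~\ref{lem:inter}, with probability at least $1-\delta/8$ the first $L-1$ layers are such that $\Lambda_{L-1}^2\leq C/d$ and $\cG$ has measure at least $1/2$. In Steps 1 and 2 we condition on such layers.

Let $F(\vg)=m^{-1/2}\sum_iv_i\chi(g_i)$ with $\chi$ from Lemma~\ref{lem:test}. Then $\norm{F}^2=|\vv|^2/m$, and $F_p=0$ unless $k\leq p\leq3k$. Let $\Phi,\Psi$ be given by Theorem~\ref{thm:tail} with $K=3k$ and $j=\lceil\theta k/2\rceil$. The Chernoff bound gives $\PP(\Bin(p,\theta)<j)\leq e^{-\theta k/8}$ for $p\geq k$. Since $K\leq6j/\theta$, for large $d/k$ we obtain
\begin{equation}\label{eq:three}
\EE\norm{\Psi}^2\leq1,\qquad\EE\norm{\Phi-\Psi}^2\leq e^{-\theta k/8},\qquad
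\EE\norm{\Psi}_\op^4\leq3(Ck/d)^{j/2}\leq3(k/d)^{\theta k/8}.
\end{equation}

\emph{Step 2: its correlation with $f$.} By homogeneity of $\phi$,
\[
\ip{f,\Phi}=\frac1m\sum_{i,i'}v_iv_{i'}B_{ii'},\qquad
B_{ii'}=\EE_{\vy,\vz}\big[\mathbf 1_\cG\,|\vu|\,\phi(\ip{\vw_i,\hat\vu})\,\chi(\ip{\vw_{i'},\hat\vu})\big].
\]
Let $\kappa=\ip{\phi,\chi}\geq ck^{-3/4}$. The terms with $i=i'$ are independent. Their total has mean at least $\kappa/4$ and, by Jensen's inequality, variance at most $3\,\EE B_{11}^2/m\leq12\norm{\phi\chi}^2/m\leq C/(km)$.

The total of the terms with $i\neq i'$ has second moment at most $2\,\EE B_{12}^2$. Let $(\vy',\vz')$ be an independent point with features $\vu'$, and put $\rho=\ip{\hat\vu,\hat\vu'}$. Averaging over the independent rows $\vw_1,\vw_2$ with (G1) gives
\[
\EE B_{12}^2\leq4\,\EE\big[\mathbf 1_\cG(\vy,\vz)\,\mathbf 1_\cG(\vy',\vz')\,|\rho|^k\big].
\]
When both points lie in $\cG$, splitting $\hat\vu$ along $\hat\vr$ shows that $|\rho|\leq\sqrt{1-\theta}+|\ip{\vr(\vy,\vz),\hat\vu'}|/\sqrt\theta$. As a function of $\vz$, the last inner product is centered and $C/\sqrt d$-Lipschitz. By (G4), the event that both points lie in $\cG$ and $|\rho|>(1+\sqrt{1-\theta})/2$ has probability at most $2e^{-cd}$. Since $k\leq d$, it follows that $\EE B_{12}^2\leq Ce^{-ck}$. Chebyshev's inequality now gives
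\[
\PP\big(\ip{f,\Phi}<\kappa/8\big)\leq C\sqrt k/m+Ck^{3/2}e^{-ck}\leq\delta/8 .
\]

\emph{Step 3: conclusion.} Apply Markov's inequality to \eqref{eq:three}, and unconditionally to $\norm{f}^2$ and $\norm{\nabla f}^2$. With total probability at least $1-\delta/2$, we have $\ip{f,\Phi}\geq\kappa/8$ together with
\[
\norm{f},\ \norm{\nabla f},\ \norm{\Psi}\leq C,\qquad
\norm{\Phi-\Psi}\leq Ce^{-\theta k/16},\qquad
\norm{\Psi}_\op\leq C(k/d)^{\theta k/32}.
\]
Let $D=k^2$ and $N\leq(d/k)^{\theta k/64}$. For large $k$ and $d/k\geq2$ we have $ND\leq(d/k)^{\theta k/32}$, so $\sqrt{ND}\norm{\Psi}_\op\leq C2^{-\theta k/64}$. Lemma~\ref{lem:rank} then yields
\[
ck^{-3/4}\leq\ip{f,\Phi}\leq\ip{f,\Psi}+\norm{f}\norm{\Phi-\Psi}
\leq C\big(\cE_N(f)+k^{-1}+2^{-\theta k/64}+e^{-\theta k/16}\big).
\]
The last three terms are $o(k^{-3/4})$ as $k\to\infty$. This proves \eqref{eq:goal}. Combined with the upper bound, which fails with probability at most $\delta/2$, it proves the theorem.
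\end{proof}

\end{document}
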